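# A Sharp Threshold for Domain-Aware Private Sampling from Bounded-Sensitivity Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Vithana et al. (2026) generate differentially private (DP) synthetic data by mixing a distribution estimate on $d$ bins with noise designed from public data. For a general estimator, known only to have $\ell_\infty$ sensitivity $s$, their error grows with the number $m$ of released samples. We study how far any sampler can improve on this, and find a sharp threshold.

Let $K\le d/2$ count the bins that can be emptied within total variation distance $\gamma$ of the public distribution. Suppose that $\varepsilon\le5$, that $\delta$ is small relative to $s$ and $\varepsilon^3$ but at least $e^{-K}$, and that $\gamma\gg ds\log(1/\delta)/\varepsilon$. For any fixed $\xi\in(0,1)$, up to $(1-\xi)\varepsilon/(2Ks)$ samples can be released with error $\Theta(Ks/\varepsilon)$, the optimal order for a single sample. At $(1+\xi)\varepsilon/(2Ks)$ samples, the optimal error is larger by a factor $\Theta(\log(1/\delta))$. For all larger $m$, our bounds match up to constant factors in the error and in $m$.

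Under pure DP, the threshold is $\varepsilon/(ds)$ whenever this number is much larger than $\gamma^{-2}$ and much smaller than $d$. There the error jumps from $O(ds/\varepsilon)$ to $\Theta(\gamma)$, the order obtained by ignoring the private data.

## 1. Introduction

A synthetic data generator usually publishes samples and keeps the distribution behind them hidden. Sampling is random, so a small release should need less added noise than a large one. Public data from the same domain may reduce the noise further.

PubMix (Vithana et al., 2026) combines these two ideas. It samples from a fixed mixture of the private estimate and a noise distribution fitted to public data. Its main analysis concerns histograms, where one record affects two bins. Section 3.2 and Appendix H of that paper extend it to estimators in which one record may move every bin by $s$, and its conclusion names more complex estimators as a direction for future work. The extension comes with no converse. Its mixing weight grows like $\min\{m,\sqrt{m\log(1/\delta)}\}$, which suggests a gradual trade-off between the number of samples and their quality.

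We show that the optimal trade-off stays flat and then jumps. Our contributions, all for $\varepsilon\le5$, are:

- **An exact threshold.** For small $\delta\ge e^{-K}$ and $\gamma\gg ds\log(1/\delta)/\varepsilon$, the jump occurs at $m^*=\varepsilon/(2Ks)$, including the constant $2$. We also determine the optimal error on both sides, for every public distribution, up to constant factors in the error and in $m$ (Theorem 4.2).
- **A better mechanism.** In the same regime, at $m=\lfloor m^*/2\rfloor$, a secret random noise level gives error $\Theta(1/m)$. PubMix with its published calibration has error $\Omega(\min\{\gamma,\sqrt{\log(1/\delta)/m}\})$ for every choice of noise distribution (Proposition 4.4).
- **An all-or-nothing law for pure DP.** If $\gamma^{-2}\ll\varepsilon/(ds)\ll d$, then beyond $\varepsilon/(ds)$ samples no sampler beats the public distribution by more than a constant factor (Theorem 4.3).

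### 1.1 Related Work

**Private sampling.** Sampling from a smoothed histogram appears in Wasserman and Zhou (2010). Raskhodnikova et al. (2021) proved that one sample from $n$ categorical records costs error $\Theta(d/(n\varepsilon))$. Tasnim et al. (2025) analyzed uniform mixing for this task, and Bi et al. (2026) found the leading constant as $\varepsilon\to0$. Cheu and Nayak (2025) studied multiple samples. In these discrete results a record is a single symbol. Our single-sample bound uses their idea of making many bins rare.

**Amplification by synthetic release.** Pierquin et al. (2025, 2026) bound the privacy gained by hiding a noisy linear generator. They analyze a given mechanism, whereas we optimize over all mechanisms.

**Public data.** Zamanlooy et al. (2025) and Ghoukasian et al. (2025) give minimax samplers with public information in the local model. Setlur et al. (2026) prove limits on combining public and private data in Gaussian estimation.

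**Lower bounds.** The cost of releasing a whole vector of bounded sensitivity is known (Hardt and Talwar, 2010; Bun et al., 2014; Steinke and Ullman, 2016), and our rates reduce to it as $m\to\infty$. Our converse builds on tracing and score attacks (Dwork et al., 2015; Cai et al., 2023), which sum correlations between the output and a hidden record. We use a product instead. This keeps the exact constant and gives the factor $\log(1/\delta)$ without a group-privacy reduction.

## 2. Problem Formulation

Let $P\in\Delta_d$ be the private estimate and $q\in\Delta_d$ the public distribution, ordered so that $q_1\le\dots\le q_d$. A *sampler* maps $P$ to a law $M_P$ on $[d]^m$. Its outputs $Y_1,\dots,Y_m$ need not be independent.

**Privacy constraint:** Call $P,P'\in\Delta_d$ neighbors if $\|P-P'\|_\infty\le s$. A sampler is *private* if
$$M_P(E)\le e^\varepsilon M_{P'}(E)+\delta$$
for all neighbors and all events $E$. It is then $(\varepsilon,\delta)$-DP when applied to any estimator of sensitivity $s$.

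**Utility:** Define
$$\mathrm{err}(M,P)=\min\ \frac1m\,\mathbb E\,\#\{j:Y_j\ne X_j\},$$
where the minimum is over couplings of $Y\sim M_P$ and $X\sim P^{\otimes m}$. For i.i.d. draws from $P_{syn}$, this equals $\mathrm{TV}(P,P_{syn})$, the criterion of Vithana et al. For a random $P_{syn}$, it is at most $\mathbb E\,\mathrm{TV}(P,P_{syn})$. All our upper bounds hold for this larger quantity.

**The admissible set and the design problem:** Let $\mathcal B_r=\{P:\mathrm{TV}(P,q)\le r\}$ and fix $\gamma\in(0,1]$. We study
$$R_m=\inf_{M\text{ private}}\ \sup_{P\in\mathcal B_\gamma}\mathrm{err}(M,P).$$
Privacy is required on the whole simplex. Keeping a random subset of the outputs shows that $R_m$ is nondecreasing in $m$.

**Notation:** Put $\eta=s/\varepsilon$, $L=\log(1/\delta)$, and
$$K=\max\{k\le d/2:\ q_1+\dots+q_k\le\gamma\},\qquad m^*=\frac1{2K\eta}.$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, as does $O(\cdot)$ in the appendices.

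## 3. Main Results: Overview and Intuition

This section is informal, and its claims are subject to the assumptions in Section 4.

> **Below the threshold (Theorems 4.1 and 4.2a).** With a secret, exponentially distributed noise level, $(1-\xi)m^*$ samples cost only a constant factor more than one.

**Intuition:** A fixed mixing weight must protect against the unlikely event that many samples land in rare bins. A random weight lets that event be explained by an unusually large weight. One shift of the weight then covers all samples at once, much as one shift of the noisy threshold does in the sparse vector technique (Dwork and Roth, 2014).

> **Above the threshold (Theorems 4.2b and 4.3).** The error of every private sampler jumps, by a factor of order $L$ under approximate DP and by up to a factor of order $d$ under pure DP.

**Intuition:** Suppose $K$ rare bins each have mass $p$, so the sample hits them about $mKp$ times. Consider a neighbor that lowers the bins that were hit by $s$ and raises the other rare bins by $s$. The log-likelihood changes by about
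$$(mKp)\cdot\frac sp+mKs=2mKs.$$
The level $p$ cancels. Once $2mKs>\varepsilon$, a slightly higher noise floor therefore does not restore privacy. The floor must rise until there are about $L$ hits, because only then is a fixed neighbor aligned with them with probability below $\delta$.

**Significance of public data:** Under approximate DP, public data matters through the number of bins that can be rare. For uniform $q$, $\gamma<1/2$ and $u=d\eta$, Theorem 4.2 gives:

| Number of samples | Order of $R_m$ |
|---|---|
| $m\le(1-\xi)m^*$, where $m^*\approx1/(2\gamma u)$ | $\gamma u$ |
| $(1+\xi)m^*\le m\ll1/(Lu^2)$ | $\min\{mL\gamma^2u^2,\ \gamma u\sqrt{\gamma dL}\}$ |
| $m\gg1/(Lu^2)$ | $\min\{\gamma,\ u\sqrt{dL}\}$ |

Under pure DP with $m\ll d$, most bins count as rare whatever $q$ is, so public data does not move the threshold.

## 4. Main Results: Technical Details

We begin with a small change to PubMix.

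**Theorem 4.1 (Random mixing weight).** *Let $\nu\in\Delta_d$ have all masses at least $t$, and suppose $\lambda=t/\eta-m>0$. Draw a secret exponential variable $Z$ of rate $\lambda$, and release $m$ i.i.d. samples from*
$$P_{syn}=\frac{P+Z\nu}{1+Z}.$$
*This sampler is private with $\delta=0$, and $\mathbb E\,\mathrm{TV}(P,P_{syn})\le\mathrm{TV}(P,\nu)/\lambda$.*

To state the main theorem, define
$$H_j=\sum_{i>j}\frac1{q_i},\qquad J(x)=\min\{j\ge K:\ xL\eta^2H_j\le1\},$$
$$\rho_m(j)=\min\left\{\gamma,\ \ mL(j\eta)^2,\ \ j\eta\sqrt{jL}\right\}.$$
Here $1/0=\infty$. The function $J$ is nondecreasing, takes values in $[K,d]$, and acts as an effective number of bins.

**Theorem 4.2 (Threshold and rates under approximate DP).** *For every $\xi\in(0,1)$ there are $c,C>0$ such that the following holds for all $q$ and $\gamma$. Assume*
$$\varepsilon\le5,\qquad e^{-K}\le\delta\le\min\{s,c\varepsilon^3\},\qquad Ld\eta\le c\gamma.\tag{1}$$

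*(a) If $1\le m\le(1-\xi)m^*$, then $cK\eta\le R_m\le CK\eta$.*

*(b) If $m\ge(1+\xi)m^*$, then $R_m\ge cLK\eta$ and*
$$c\,\rho_m\big(J(cm)\big)\le R_m\le C\,\rho_m\big(J(Cm)\big).$$
*If also $m\le2m^*$, then $R_m\le CLK\eta$.*

**Theorem 4.3 (Threshold under pure DP).** *For every $\xi\in(0,1)$ there is $c>0$ such that the following holds for all $q$ and $\gamma$. Assume $\delta=0$, $\varepsilon\le5$, $d\ge1/c$ and $d\eta\le c\gamma^2$. Assume also that $\gamma\ge1/2$ or $d^2\eta\ge1/c$.*

*(a) If $m\le(1-\xi)/(d\eta)$, then $R_m\le d\eta/\xi$.*

*(b) If $m\ge(1+\xi)/(d\eta)$, then $c\min\{\gamma,d^2\eta\}\le R_m\le\min\{\gamma,d^2\eta\}$.*

For example, fix $\gamma$, take $\varepsilon=1$ and $s=d^{-3/2}$, and let $d$ be large. Theorem 4.2 applies with $\delta=s$. With $\delta=0$, the optimal error is $O(d^{-1/2})$ for $0.99\sqrt d$ samples and $\Theta(\gamma)$ for $1.01\sqrt d$ samples.

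We next compare with PubMix, which samples from $(1-\beta)P+\beta\nu$. Appendix H of Vithana et al. calibrates $\beta$ by requiring that, for some $\lambda>0$,
$$m\log\frac{e^{-\lambda\varepsilon_0}+e^{(\lambda+1)\varepsilon_0}}{1+e^{\varepsilon_0}}-\lambda\varepsilon\le-L,\qquad e^{\varepsilon_0}=1+\frac{(1-\beta)s}{\beta\min_i\nu_i}.\tag{2}$$

**Proposition 4.4 (Error of calibrated PubMix).** *Let $\varepsilon\le5$ and $d\ge2$. Every pair $(\beta,\nu)$ satisfying (2) has worst-case error over $\mathcal B_\gamma$ at least a constant times $\min\{\gamma,\ mK\eta,\ \sqrt{mL}\,K\eta\}$.*

Finally, access to the raw records does not remove the threshold.

**Proposition 4.5 (Mechanisms that read the records).** *Let $\alpha$ be smaller than an applicable lower bound in Theorem 4.2 or 4.3. Then there are a dataset size and an estimator of sensitivity $s$, with values in $\mathcal B_\gamma$, for which no $(\varepsilon,\delta)$-DP mechanism has error at most $\alpha$ on every dataset.*

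Appendices A and B prove the upper bounds, Appendices C and D the lower bounds, and Appendix E the two propositions.

## 5. Conclusion

For estimators described only by their sensitivity, and in the regimes above, the cost of private sampling stays at the single-sample level up to an explicit release size. A random noise level reaches that size, and no sampler can pass it without a jump in error.

**Limitations and future work:** The converse uses neighbors that differ in many bins, so it does not apply to ordinary histograms. We do not determine the error for smaller radii $\gamma$ than the theorems allow, or inside the transition window. The pure DP threshold also remains open when $\gamma<1/2$ and $d^2\eta$ is small.

## A. Proof of Theorem 4.1 and the Upper Bounds in Theorem 4.3

Let $h=s/t$. For neighbors $P,P'$ and $z\ge0$, we have $P+z\nu\le P'+(z+h)\nu$ coordinatewise. Hence, for every $y\in[d]^m$,
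$$\prod_{j}\frac{P_{y_j}+z\nu_{y_j}}{1+z}\le e^{mh}\prod_j\frac{P'_{y_j}+(z+h)\nu_{y_j}}{1+z+h}.$$
Integrating against $\lambda e^{-\lambda z}=e^{\lambda h}\lambda e^{-\lambda(z+h)}$ gives
$$M_P(y)\le e^{(m+\lambda)h}M_{P'}(y)=e^\varepsilon M_{P'}(y).$$
Also $\mathrm{TV}(P,P_{syn})\le Z\,\mathrm{TV}(P,\nu)$ and $\mathbb EZ=1/\lambda$. This proves Theorem 4.1.

Uniform $\nu$ gives Theorem 4.3(a). For the upper bound in (b), sampling from $q$ has error at most $\gamma$. Adding Laplace noise of scale $d\eta$ to each bin and projecting onto $\Delta_d$ in $\ell_1$ is private and has expected error at most $d^2\eta$. ∎

## B. Upper Bounds in Theorem 4.2

Assume (1). Taking $c$ small makes $L$, and hence $K\ge L$, as large as needed.

### B.1 Preliminaries

**Lemma B.1 (Counting rare bins).**

1. *If $K<\lfloor d/2\rfloor$, then $H_K\le2dK/\gamma$, and every set $S$ with $q(S)\le\lambda\gamma$, where $\lambda\ge1$, has $|S|\le\lambda(K+1)$.*
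2. *If $xK\eta\le1/(2c)$, then $J(x)\le3K$.*
3. *For $P\in\mathcal B_{2\gamma}$, $j\ge K$ and $\tau>0$, we have $\sum_i1/\max\{P_i,\tau\}\le9j/\tau+2H_j$.*

*Proof.* If $K=\lfloor d/2\rfloor$, then $d\le3K$, which gives parts 2 and 3.

Otherwise $q_1+\dots+q_{K+1}>\gamma$. So every bin $i>K$ has mass above $\gamma/(K+1)$, and every set of at least $K+1$ bins has average mass above it. This gives part 1. Part 2 follows from $xL\eta^2H_K\le2xK\eta\cdot Ld\eta/\gamma\le1$.

For part 3, the set $S=\{i:P_i<q_i/2\}$ has $q(S)\le4\gamma$, so $|S|\le8j$. Bound the terms in $S\cup[j]$ by $1/\tau$ and the others by $2/q_i$. ∎

**Lemma B.2 (Privacy of sampling).** *Let $w,w'\in[0,\infty)^d$ have sums $W\ge1/2$ and $W'>0$, and put $Q=w/W$ and $Q'=w'/W'$. Suppose $w_i\le w_i'$ on a set $S$. Off $S$, suppose $w_i'>0$ and $|w_i/w_i'-1|\le\varrho\le1$. Let $V=\sum_{i\notin S}(w_i-w_i')^2/w_i'$. Then $Q^{\otimes m}(E)\le e^{\varepsilon'}Q'^{\otimes m}(E)+\delta^2$ for all $E$, where*
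$$\varepsilon'=\frac mW\sum_{i\in S}(w_i'-w_i)+2mV+4\sqrt{mVL}+\varrho L.$$

*Proof.* Let $f(i)=w_i/w_i'-1$ off $S$ and $f=0$ on $S$. Whenever $Q_i>0$,
$$\log(Q_i/Q_i')\le f(i)+(W'-W)/W.$$
Under $Q$, the right side has mean $\big(\sum_{i\in S}(w_i'-w_i)+V\big)/W$. Also $\mathbb E_Qf^2\le4V$ and $|f|\le\varrho$.

By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), a sum of $m$ independent copies of $f$ exceeds its mean by more than $\sqrt{8mVt}+\varrho t/3$ with probability at most $e^{-t}$. Take $t=2L$. ∎

**Restricting to a ball.** We use propose-test-release (Dwork and Lei, 2009). Fix $\zeta\in(0,1/2]$ and take $c\le\zeta^3/4$. Add Laplace noise of scale $d\eta/\zeta$ to $\mathrm{TV}(P,q)$. Accept if the result is at most $\gamma+2Ld\eta/\zeta$, and otherwise sample from $q$.

This test is $\zeta\varepsilon$-DP. It rejects with probability at most $\delta^2$ on $\mathcal B_\gamma$, which adds at most $\delta^2\le5\eta$ to the error. It accepts with probability at most $\delta^2$ outside $\mathcal B_{(1+\zeta)\gamma}$. The combined sampler is therefore private provided the sampler used on acceptance satisfies
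$$M_P(E)\le e^{(1-\zeta)\varepsilon}M_{P'}(E)+3\delta^2\quad\text{for all }P\in\mathcal B_{(1+\zeta)\gamma}\text{ and neighbors }P'.\tag{3}$$

Both samplers below draw from $w/W$ for a weight vector $w$. The triangle inequality gives $\mathrm{TV}(P,w/W)\le\|w-P\|_1$.

### B.2 Below the threshold

If $K=\lfloor d/2\rfloor$, then $md\eta\le1-\xi/2$, and Theorem 4.1 gives error at most $2d\eta/\xi$. So assume $K<\lfloor d/2\rfloor$.

Let $b=L\eta/\zeta^2$. Let $\phi$ equal $1$ on $[0,2b]$, equal $0$ on $[3b,\infty)$, and be linear in between. Draw an exponential variable $Z$ with mean $\eta/\zeta$, and use the weights
$$w_i(P,Z)=P_i+Z\phi(P_i).$$

Let $P\in\mathcal B_{(1+\zeta)\gamma}$. Since $3bd\le\zeta\gamma$, the set $\{i:P_i\le3b\}$ has $q$-mass at most $(1+2\zeta)\gamma$. By Lemma B.1, it has at most $(1+3\zeta)K$ elements. The expected error is thus $O(K\eta/\zeta)$.

For privacy, fix $z\le b$ and compare $w=w(P,z)$ with $w'=w(P',z+s)$. Here $W\ge1$. Let $S=\{i:P_i\le b\}$.

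- On $S$, both values of $\phi$ equal $1$, so $0\le w_i'-w_i\le2s$.
- Off $S$, we have $|w_i-w_i'|\le3s$ and $w_i'\ge P_i/2$.

We may therefore take $\varrho=6s/b$. Lemma B.1 gives $H_K\le K/b$ and
$$V\le18s^2(9K/b+2H_K)\lesssim s^2K/b.$$
Since $mK\eta\le1/2$, we get $mVL\lesssim\zeta^2\varepsilon^2$. So Lemma B.2 applies with
$$\varepsilon'\le2ms(1+3\zeta)K+O(\zeta\varepsilon)\le(1-\xi+O(\zeta))\varepsilon.$$

Now integrate over $z$. The shift by $s$ changes the density by a factor $e^{\zeta\varepsilon}$, and $\Pr[Z>b]\le\delta^2$. This proves (3) when $\zeta$ is a small multiple of $\xi$. ∎

### B.3 Above the threshold

Let $\zeta$ be a small absolute constant, and set
$$j=J(m/\zeta^2),\qquad\tau=mjL\eta^2/\zeta^2,\qquad b=L\eta/(2\zeta^2).$$
Then $H_j\le j/\tau$, and $b\le\tau$ because $m\ge m^*$. For $P\in\mathcal B_{2\gamma}$, Lemma B.1 gives
$$\sum_i\frac1{\max\{P_i,\tau\}}\le\frac{11j}\tau,\qquad\#\{i:P_i\le2\tau\}\le22j.\tag{4}$$

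**The sampler.** Draw $\tilde P_i=\min\{P_i,\tau\}+\sigma G_i$, with independent standard Gaussians $G_i$. By (4), passing to a neighbor moves the mean by at most $s\sqrt{22j}$ in $\ell_2$. By the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1), some $\sigma\asymp\eta\sqrt{jL}$ makes the two laws $(\varepsilon/6,\delta^2)$-close. Let $w_i$ be $\tilde P_i$ clipped to the interval
$$\left[\frac{\max\{P_i,b\}^2}{\max\{P_i,\tau\}},\ \max\{P_i,\tau\}\right].$$

**Utility.** If $P_i\ge\tau$, then $w_i=P_i$. Otherwise the interval lies in $[0,\tau]$ and contains $\max\{P_i,b\}$, so
$$|w_i-P_i|\le\min\{\tau,\ \sigma|G_i|+b\}.$$
Since $L\le j$, we have $b\lesssim\sigma$. The sum of $|G_i|$ over bins with $P_i<\tau$ has mean at most $22j$. By Gaussian concentration, it is at most $32j$ with probability at least $1-\delta^2$. Hence
$$\|w-P\|_1\le C_1j\min\{\tau,\sigma\}$$
for an absolute $C_1$, both in expectation and with probability at least $1-\delta^2$.

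If this bound exceeds $\gamma/2$, we sample from $q$ instead. Either way the error is $O(\rho_m(j))$. For $m\le2m^*$, Lemma B.1 gives $j\le3K$, so the error is $O(LK\eta)$.

**Privacy.** We may now assume that $W\ge1/2$ with probability at least $1-\delta^2$. Fix such a value of $\tilde P$. As a function of $p=P_i$, the weight $w_i$ is positive and continuous. Piecewise, it is constant, or equals $p^2/\tau$ with $b\le p\le\tau$, or equals $p$ with $p\ge\tau$. Therefore
$$|(\log w_i)'|\le2/b,\qquad|(\sqrt{w_i})'|\le\max\{p,\tau\}^{-1/2}.$$

Apply Lemma B.2 with $S=\emptyset$ to the weights at $P$ and $P'$. The first bound allows $\varrho=4s/b$. The second bound and (4) give
$$V\lesssim\sum_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\lesssim s^2j/\tau.$$
So $mVL\lesssim\zeta^2\varepsilon^2$ and $\varepsilon'=O(\zeta\varepsilon)$, with constants independent of $\zeta$. Composing with the Gaussian step proves (3). ∎

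## C. A Tracing Inequality

**The hard family.** Choose $A\subset[d]$ with $|A|\le d/2$, and distinct partners $a'\notin A$ for $a\in A$. Choose $P^0\in\Delta_d$ and widths $D_a>0$ with
$$\mathrm{TV}(P^0,q)+2\sum_aD_a\le\gamma.\tag{5}$$
For $x\in(s\mathbb Z)^A$, let $[x_a]$ be $x_a$ clipped to $[-D_a,D_a]$. With $e_i$ the unit vectors, define
$$P(x)=\Big(1-2\sum_aD_a\Big)P^0+\sum_a\Big((D_a+[x_a])\,e_a+(D_a-[x_a])\,e_{a'}\Big).$$
Then $P(x)\in\mathcal B_\gamma$ and $\|P(x)-P(x')\|_\infty\le\|x-x'\|_\infty$. For $a\in A$, we have $P(x)_a=p_a+[x_a]$ with a constant $p_a\le P^0_a+D_a$.

**Lemma C.1.** *Let $\varepsilon\le5$, $\theta\in(0,1/2]$ and $\mu>0$. Put $v_a=\eta/(\theta D_a)$, and assume $v=\max_av_a\le1/40$. Let $h_a:\{0,1,\dots\}\to[-\theta,1]$ be $\ell_a$-Lipschitz, with $|h_a|\le\omega$. Suppose that whenever $|p-p_a|\le D_a$,*
$$\frac{d}{dp}\,\mathbb E\,h_a(\mathrm{Poi}(\mu p))\ge u_a\ge0,\qquad\mathbb E\,h_a(\mathrm{Poi}(\mu p))^2\le\mathcal E_a.$$
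*Put $\mathcal E=\sum_a\mathcal E_a$, and assume that for some $\zeta\in(0,1]$,*
$$2\eta(1-\theta)^2\sum_au_a\ge1+\zeta.\tag{6}$$
*Then every private sampler with error at most $\alpha$ on the family satisfies*
$$\zeta\ \lesssim\ \mu\alpha\max_av_a\ell_a+v\sqrt{\mathcal E}+\frac{\mathcal E+\mu\alpha\omega\max_a\ell_a}{\theta L}+\Pr[\mathrm{Poi}(\mu)>m]+\frac{\delta^{1/3}}\varepsilon.\tag{7}$$
*This includes $\delta=0$, with $L=\infty$.*

*Proof.* **Step 1: a hidden record.** Draw independent variables $B_a\sim\mathrm{Bernoulli}(\theta)$ and $U_a\in s\mathbb Z$, where $U_a$ has mass function $\pi_a(u)\propto e^{-|u|/(\theta D_a)}$. Put $x_a=U_a+s(2B_a-1)$. Then $P(x)$ and $P(U)$ are neighbors.

Let $\chi_a=B_a/\theta-1$ and $\psi_a=\mathbb E[\chi_a\mid x_a]$. By Bayes' rule,
$$1+\psi_a=\frac{\pi_a(x_a-s)}{\theta\pi_a(x_a-s)+(1-\theta)\pi_a(x_a+s)}.$$
Hence $|\psi_a|\le e^{2\varepsilon v_a}-1\le4\varepsilon v_a\le1/2$.

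**Step 2: the statistic.** Given $x$, and independently of $B$, couple $Y\sim M_{P(x)}$ with $X\sim P(x)^{\otimes m}$. After randomly permuting the sampler's outputs, we may assume $\Pr[Y_j\ne X_j]\le\alpha$ for each $j$. Extend $X$ to an infinite i.i.d. sequence, and set $Y_j=X_j$ for $j>m$.

Draw $N\sim\mathrm{Poi}(\mu)$ independently. Let $g^Y_a$ be $h_a$ applied to the count of $a$ in $Y_1,\dots,Y_N$, and define $g^X_a$ likewise. The two count vectors have expected $\ell_1$ distance at most $2\mu\alpha$.

Let $g=g^Y$ on the event
$$\mathcal G=\{N\le m,\ \|g^Y\|_2^2\le\theta L/18\},$$
and $g=0$ otherwise. Then $g$ depends only on $N$ and the released samples. Define
$$F=\prod_a(1+g_a\chi_a),\qquad\bar F=\mathbb E[F\mid x,g]=\prod_a(1+g_a\psi_a).$$
The second identity holds because the $B_a$ remain independent given $(x,g)$. Since $g_a\in[-\theta,1]$, we have $F\ge0$.

**Step 3: privacy makes $\bar F$ small.** If the sampler were run on $P(U)$, then $g$ would be independent of $B$, and $F$ would have mean $1$. For $\delta=0$, privacy thus gives $\mathbb E\bar F\le e^\varepsilon$. For $\delta>0$, it gives
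$$\mathbb E\min\{F,\delta^{-2/3}\}\le e^\varepsilon+\delta^{1/3}.$$

To remove this truncation, note that $\mathrm{Var}(\chi_a\mid x)\le(1+\psi_a)/\theta\le3/(2\theta)$ and $1+g_a\psi_a\ge1/2$. So
$$\mathbb E[F^2\mid x,g]\le\bar F^2e^{6\|g\|_2^2/\theta}\le\bar F^2\delta^{-1/3}.$$
Let $\varepsilon_1=(1+\zeta)\varepsilon\le10$ and $F_1=F\min\{1,e^{\varepsilon_1}/\bar F\}$. Then $\min\{F,\delta^{-2/3}\}\ge F_1-\delta^{2/3}F_1^2$. Taking conditional expectations yields
$$\mathbb E\min\{\bar F,e^{\varepsilon_1}\}\le e^\varepsilon+O(\delta^{1/3}).$$
In both cases, Jensen's inequality gives
$$\mathbb E\min\{\log\bar F,\varepsilon_1\}\le\varepsilon+O(\delta^{1/3}).\tag{8}$$

**Step 4: exact samples carry a signal.** Let $T=\sum_ag_a^X\psi_a$ and $\Phi_a(p)=\mathbb E\,h_a(\mathrm{Poi}(\mu p))$. Then
$$\mathbb E[g^X_a\psi_a]=\mathbb E\big[\chi_a\Phi_a(p_a+[x_a])\big]=(1-\theta)\,\mathbb E\big[\Phi_a(p_a+[U_a+s])-\Phi_a(p_a+[U_a-s])\big].$$
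The last difference is nonnegative, and is at least $2su_a$ when $|U_a|\le D_a-s$. Since $s\le D_a/4$,
$$\Pr[|U_a|>D_a-s]\le e^{-(D_a-2s)/(\theta D_a)}\le e^{-1/(2\theta)}\le\theta.$$
So (6) gives $\mathbb ET\ge\varepsilon_1$.

Given $x$, the counts of the bins in $A$ are independent Poisson variables, and the mean for bin $a$ depends only on $x_a$. The terms of $T$ are therefore independent, and $\mathbb E|T-\mathbb ET|\le4\varepsilon v\sqrt{\mathcal E}$.

**Step 5: accurate samples carry it too.** Let $T^Y=\sum_a\log(1+g_a^Y\psi_a)$. On $[-1/2,1/2]$, the function $\log(1+z)$ is $2$-Lipschitz and lies within $z^2$ of $z$. Hence
$$\mathbb E|T^Y-T|\le16\varepsilon\mu\alpha\max_av_a\ell_a+16\varepsilon^2v^2\mathcal E.$$
Also $\mathbb E\|g^Y\|_2^2\le\mathcal E+4\mu\alpha\omega\max_a\ell_a$, so Markov's inequality gives
$$\Pr[\mathcal G^c]\le\Pr[N>m]+\frac{18(\mathcal E+4\mu\alpha\omega\max_a\ell_a)}{\theta L}.$$
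Finally, since $\mathbb ET\ge\varepsilon_1$,
$$\min\{\log\bar F,\varepsilon_1\}\ge\varepsilon_1-|T^Y-\mathbb ET|-\varepsilon_1\mathbf 1_{\mathcal G^c}.$$
Take expectations, compare with (8), and divide by $\varepsilon$. The term $v^2\mathcal E$ is at most $v\sqrt{\mathcal E}$ unless the latter exceeds $1$, in which case (7) is trivial. ∎

## D. Lower Bounds in Theorems 4.2 and 4.3

To *empty* $[k]$ means to move the mass of the first $k$ bins of $q$ to bin $d$. For $k\le K$, this moves $q$ by at most $k\gamma/K$ in total variation.

### D.1 One sample: Theorem 4.2(a)

Let $k=\lfloor K/2\rfloor$ and $r=\lceil1/\varepsilon\rceil$. Obtain $P^0$ by emptying $A=[k]$, and set $D_a=rs\le6\eta$. Condition (5) holds by (1).

The distributions $P(-rs\mathbf 1)$ and $P(0)$ give $A$ masses $0$ and $krs$, and they are $r$ steps apart. Since $r\varepsilon\le6$, group privacy shows that a single sample with error $\alpha$ satisfies
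$$krs-\alpha\le e^6(\alpha+r\delta).$$
As $\delta\le s$ and $k$ is large, $R_m\ge R_1\gtrsim K\eta$. ∎

### D.2 The exact threshold

**Lemma D.1.** *For every $\xi\in(0,1)$ there is $c_1\in(0,1)$ with the following property. Let $\varepsilon\le5$ and $\delta\le c_1\varepsilon^3$. Take a hard family with $|A|=k$, all widths equal to $D$, and $p\ge\max\{D,\max_{a\in A}P_a^0\}$. If*
$$2mk\eta\ge1+\xi,\qquad k\eta\le c_1,\qquad p\le c_1\eta\min\{k,L\},\qquad\eta p\le c_1D^2,$$
*then $R_m\ge c_1kD$.*

*Proof.* Apply Lemma C.1 with
$$\theta=\xi/20,\qquad\mu=\frac{1+\xi/2}{2k\eta},\qquad h_a(n)=\mathbf 1\{n\ge1\},\qquad\ell_a=\omega=1.$$
The bins of $A$ have mass at most $3p$, and $\mu p\le c_1$. We may thus take $u_a=\mu e^{-3c_1}$ and $\mathcal E=3p/\eta$. For small $c_1$, (6) holds with $\zeta=\xi/4$. Also $\eta\le c_1D$, so $v\le c_1/\theta$.

Suppose $\alpha\le c_1kD$, so that $\mu\alpha\le c_1D/\eta$. The five terms of (7) are then at most
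$$c_1/\theta,\qquad\sqrt{3c_1}/\theta,\qquad4c_1/\theta,\qquad18c_1/\xi^2,\qquad c_1^{1/3}.$$
The fourth uses Chebyshev's inequality and $m\ge(1+\xi/3)\mu$. For small $c_1$, this contradicts (7). ∎

We apply the lemma with $\xi/3$ in place of $\xi$, noting that $(1+\xi)(1-\xi/3)\ge1+\xi/3$. In each case $A=[k]$, and $c$ is small relative to $c_1$ and $\xi$.

**The jump in Theorem 4.2(b).** Empty $k=\lceil(1-\xi/3)K\rceil$ bins, which costs at most $(1-\xi/4)\gamma$. Take $p=D=c_1L\eta/2$. Condition (5) and the hypotheses of the lemma hold because $Ld\eta\le c\gamma$, $k\ge L/2$, and $L$ is large. Hence
$$R_m\ge c_1^2LK\eta/4.\tag{9}$$

**Theorem 4.3(b) when $\gamma\ge1/2$.** Empty $k=\lceil(1-\xi/3)d/2\rceil$ bins, which costs at most $k/d\le1/2-\xi/8$. Take $p=D=\min\{\xi/(8d),\ c_1k\eta\}$. Then (5) holds, and $\eta\le c_1D$ because $d\eta\le c$ and $d\ge1/c$. The lemma gives $R_m\ge c\min\{1,d^2\eta\}$.

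**Theorem 4.3(b) when $d^2\eta\ge1/c$.** Take $P^0=q$, $k=\lfloor d/2\rfloor$, $D=\gamma/d$, and $p=2/d\ge q_k$. Then (5) holds. We have $p\le c_1k\eta$ because $d^2\eta\ge1/c$, and $\eta p\le c_1D^2$ because $d\eta\le c\gamma^2$. The lemma gives $R_m\ge c_1\gamma/3$. ∎

### D.3 Larger releases

**Lemma D.2.** *There is an absolute constant $\Gamma$ such that the following holds under (1) with $c$ small. Let $j\in[K/3,d]$ be real with $mj\eta\ge128$. Put $I=\Gamma/(mL\eta^2)$ and $\tau=j/I$. If $P^0\in\mathcal B_{\gamma/2}$, $|A|\le d/2$, and*
$$\sum_{a\in A}\frac1{\max\{P_a^0,\tau\}}\ge I,\tag{10}$$
*then $R_m\gtrsim\rho_m(j)$.*

*Proof.* Choose $r_a\ge\max\{P_a^0,\tau\}$ with $\sum_a1/r_a=I$. Set
$$\kappa=\frac{16}{m\eta I}=\frac{16L\eta}\Gamma,\qquad D=\min\Big\{\tau,\sqrt{\tau/m},\frac\gamma{8j}\Big\},\qquad D_a=\max\Big\{\frac{D\tau}{r_a},8\kappa\Big\}.$$
We have $\tau/\kappa=mj\eta/16\ge8$, $\sqrt{\tau/m}\ge L\eta/\sqrt{3\Gamma}$, and $\gamma/j\ge L\eta$. So for large $\Gamma$, $8\kappa\le D_a\le D$. Condition (5) holds because $2\sum_aD_a\le2jD+8\kappa d\le\gamma/2$.

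Take $\theta=1/2$ and $\mu=m/2$. Let $h_a(n)$ be $\kappa/r_a$ times the value of $n-\mu p_a$ clipped to $\pm(1+3\sqrt{mr_a})$. Then $\ell_a=\kappa/r_a$, and we may take $\omega=4\kappa/D\le1/2$.

For $n\sim\mathrm{Poi}(\mu p)$ with $|p-p_a|\le D_a$,
$$\mathbb E(n-\mu p_a)^2\le3\mu r_a+\mu^2D^2\le2mr_a.$$
So neither $n$ nor $n+1$ is clipped with probability at least $7/9$. Since $h_a$ is nondecreasing,
$$\frac d{dp}\mathbb E\,h_a(n)=\mu\,\mathbb E[h_a(n+1)-h_a(n)]\ge\frac{m\kappa}{4r_a}=:u_a.$$
Thus (6) holds with $\zeta=1$, and we may take $\mathcal E=2m\kappa^2I=512L/\Gamma$.

The remaining quantities in (7) satisfy
$$v\le\frac\Gamma{64L},\qquad\mu\alpha v_a\ell_a\le\frac{16\alpha}{jD},\qquad\mu\alpha\omega\ell_a\le\frac{512L}\Gamma\cdot\frac\alpha{jD},\qquad\Pr[\mathrm{Poi}(\mu)>m]\le\frac2m\le\frac2L.$$
Therefore, with a constant independent of $\Gamma$,
$$1\lesssim\frac\alpha{jD}+\sqrt{\frac\Gamma L}+\frac1\Gamma+\frac1L+c^{1/3}.$$
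Fix $\Gamma$ large, and then take $c$ small. This leaves $\alpha\gtrsim jD\ge\rho_m(j)/\Gamma$. ∎

**Completing Theorem 4.2(b).** Let $J=J(m/(3\Gamma))$. If $mK\eta\le384$, Lemma B.1 gives $J\le3K$. Then $\rho_m(J)\lesssim LK\eta$, and (9) suffices.

Otherwise, apply Lemma D.2 with $j=J/3$. There are three ways to meet (10).

- If $J=K$, obtain $P^0$ by emptying $A=[\lfloor K/2\rfloor]$. The sum is $|A|/\tau\ge I$.
- If $J>K$ and $q_J\le\tau$, take $P^0=q$ and $A=[\lfloor J/2\rfloor]$. The sum is again $|A|/\tau\ge I$.
- If $J>K$ and $q_J>\tau$, minimality of $J$ gives $\sum_{i\ge J}1/q_i>3I$. Take $P^0=q$, and let $A$ be the first $\lfloor d/2\rfloor$ indices $i\ge J$, or all of them if there are fewer. They carry at least a third of this sum.

In each case $R_m\gtrsim\rho_m(J/3)\ge\rho_m(J)/9$. ∎

## E. Proofs of the Propositions

**Proof of Proposition 4.4.** The fraction inside the logarithm in (2) is at least $\cosh(\lambda\varepsilon_0)$. Suppose $z=\varepsilon/(m\varepsilon_0)\le1$. Then (2) implies
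$$L\le m\sup_{t>0}\,(tz-\log\cosh t)=m\,\mathrm{KL}\big(\tfrac{1+z}2\,\big\|\,\tfrac12\big)\le mz^2.$$
Whether or not $z\le1$, it follows that $\varepsilon_0\le\varepsilon/\min\{m,\sqrt{mL}\}$.

If $\min\{m,\sqrt{mL}\}\ge1$, then $\varepsilon_0\le5$, so $e^{\varepsilon_0}-1\lesssim\varepsilon_0$. This holds whenever $\delta\le1/e$. **The proposition needs this additional restriction, and we claim it only for $\delta\le1/e$.** The restriction is implied by (1), so the comparison in Section 1 is unaffected.

If $\beta\le1/2$, we now get $\beta\min_i\nu_i\gtrsim\eta\min\{m,\sqrt{mL}\}$. When $P$ empties $[K]$, the error is at least $K\beta\min_i\nu_i$.

If $\beta>1/2$, note that $\mathcal B_\gamma$ contains $q$ and $(1-\gamma)q+\gamma e_1$, which are at least $\gamma/2$ apart. One of them is at least $\gamma/4$ from $\nu$, so the error is at least $\gamma/8$. ∎

**Proof of Proposition 4.5.** Each lower bound uses a single hard family. Its proof applies unchanged to any laws $(M_x)_{x\in(s\mathbb Z)^A}$ that approximate $P(x)^{\otimes m}$ and are $(\varepsilon,\delta)$-close whenever $\|x-x'\|_\infty\le s$.

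Let the records be $z_1,\dots,z_n\in\{0,1\}^A$, with $2^{|A|}$ dividing $n$. Use the estimator
$$P\Big(s\sum_r\big(z_r-\tfrac12\mathbf 1\big)\Big),$$
which has sensitivity at most $s$. Suppose that for every such $n$ some $(\varepsilon,\delta)$-DP mechanism has error at most $\alpha$. After shuffling its input, it depends only on the vector of counts of record types.

Let $\Lambda$ be the lattice of integer changes to this count vector that preserve both $n$ and $\sum_rz_r$. Let $\Lambda_n$ be a random element whose coefficients in a fixed basis are independent and uniform on $\{1,\dots,\lfloor\sqrt n\rfloor\}$. Define $M_x^n$ by running the mechanism on the following counts:

1. Start with equally many records of each type.
2. For each $a$, transfer a signed count $x_a/s$ from the zero type to the $a$-th unit vector.
3. Add $\Lambda_n$.

For fixed $x$ and large $n$, these counts are nonnegative and give the estimate $P(x)$.

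For neighboring $x,x'$, the counts before step 3 differ by one replaced record plus a fixed element of $\Lambda$. Adding that element changes the law of $\Lambda_n$ by $o(1)$ in total variation. Hence $M_x^n$ and $M_{x'}^n$ are $(\varepsilon,\delta+o(1))$-close.

A diagonal subsequence converges for every $x$ to laws $M_x$ that are $(\varepsilon,\delta)$-close on neighbors and have error at most $\alpha$. This contradicts the lower bound. ∎
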